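\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\newcommand{\id}{\mathrm{id}}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\mc}{\mathcal}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\Cchi}{\chi_{\max}}
\newcommand{\Sch}{S_{\mathrm{Choi}}}

\title{Entanglement helps classical communication\\ over weakly noisy random circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

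\begin{document}
\maketitle

\begin{abstract}
Must a channel be specially designed for entangled codewords to raise its classical communication rate? We show that ordinary single-qubit noise and random nearest-neighbour gates suffice. Consider a random brickwork circuit on many qubits, with the same weak Markovian noise on every qubit after every layer. We treat polynomial depth when the expected number $\mu$ of faults is inverse polynomial, and quasi-polynomial or larger depth when $\mu$ is constant or moderately large. In these regimes, with high probability, the classical capacity exceeds the Holevo information for Clifford gates and any dissipative noise. For Pauli noise the gain is at least $(1-o(1))\mu$, one bit per fault, and is unbounded. A strict, unquantified gain also holds for Haar-random real gates, outside one exceptional family of noises, while Haar-random complex gates violate strong additivity. The main tool is a martingale inequality over product states with cube-root growth. As a consequence, covariance under a nondegenerate Hamiltonian allows an arbitrarily large entanglement advantage, which answers a question of Wu.
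\end{abstract}

\tableofcontents

\section{Introduction}

Entanglement across channel uses can increase the rate of classical communication. Does this happen for the noise models used in physics, or only for channels built for the purpose?

Product codewords over a channel $\A$ achieve the Holevo information, and arbitrary codewords achieve the classical capacity~\cite{Holevo,SW}:
\begin{equation}
 \Cchi(\A)=\max_{\{p_x,\rho_x\}}\Big[S\Big(\sum_xp_x\A(\rho_x)\Big)-\sum_xp_xS(\A(\rho_x))\Big],
 \qquad
 \mc C(\A)=\sup_{k\ge1}\frac1k\Cchi(\A^{\otimes k}).
\end{equation}
Here $S(X)=-\Tr X\log_2X$ for $X\ge0$. The channel is \emph{strongly additive} if $\Cchi(\A\otimes\M)=\Cchi(\A)+\Cchi(\M)$ for every channel $\M$. In that case $\mc C(\A)=\Cchi(\A)$.

Hastings found the first violation of additivity~\cite{Hastings}. There are now deterministic and explicit violations~\cite{LW,SG}, unbounded ones~\cite{Wang,CLW1}, and examples on few qubits~\cite{Wu50,Fang5,CLW2}. The results for standard noise point the other way. Additivity holds for depolarizing channels~\cite{King}, (generalized) amplitude damping~\cite{Tang,FangGAD,OpenAI}, qubit channels~\cite{Kitamura,Wu}, phase-covariant channels~\cite{Wu}, channels with a qubit output or input~\cite{AF,ZW}, and single-mode Gaussian channels~\cite{ALG}. Wu~\cite{Wu} asked whether entanglement helps in nature, and suggested that additivity should be typical for many physical channels. Wu also asked whether covariance under a Hamiltonian implies strong additivity.

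In this work we study noisy random circuits, a standard model of noisy processors and of open chaotic many-body systems~\cite{Fisher}. Place $N$ qubits on a line. Let $\mathsf G$ be the two-qubit Clifford group, $O(4)$, or $U(4)$. The layer $V_t$ applies independent Haar-random gates from $\mathsf G$ to the bonds $(q,q+1)$ with $q\equiv t\pmod2$. After each layer, every qubit undergoes $\mc N=e^{\gamma\mc L}$, where
\begin{equation}\label{eq:L}
 \mc L(\rho)=-i[h,\rho]+\sum_{\alpha,\beta=1}^3\Gamma_{\alpha\beta}
 \Big(\sigma_\alpha\rho\sigma_\beta-\tfrac12\{\sigma_\beta\sigma_\alpha,\rho\}\Big),
 \qquad \Gamma\ge0,\quad\Tr\Gamma=1 .
\end{equation}
Up to scaling, this is an arbitrary dissipative qubit generator, and it is fixed throughout. We speak of \emph{Pauli noise} if $h=0$ and $\Gamma$ is diagonal. With $\Ad_V(\rho)=V\rho V^\dagger$, the channel and its expected number of faults are
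\begin{equation}\label{eq:A}
 \A=\mc N^{\otimes N}\circ\Ad_{V_T}\circ\cdots\circ\mc N^{\otimes N}\circ\Ad_{V_1},
 \qquad \mu=\gamma NT .
\end{equation}
The gates are drawn once, are known to both parties, and are the same in every use.

Each factor in~\eqref{eq:A} is strongly additive. We prove that their composition typically is not, as $N\to\infty$ in either of two weak-noise regimes:
\begin{equation}\label{eq:regimes}
\begin{aligned}
 &\text{(I)}&&\mu=N^{-a}\ \text{ for a fixed }a>0, &\qquad N^{b}&\le T\le2^{\sqrt N};\\
 &\text{(II)}&&N^{-1}\le\mu\le N^{1/3}, &\qquad N^{b(\mu+\log_2N)}&\le T\le2^{\sqrt N}.
\end{aligned}
\end{equation}
The constant $b$ depends on $\mc L$, and in (I) also on $a$. For Clifford gates, $\mc C(\A)>\Cchi(\A)$ for every $\mc L$, and for Pauli noise the difference is at least $(1-o(1))\mu$. For $O(4)$ gates the strict inequality holds unless $\mc L$ has a single jump operator orthogonal to its transpose. For $U(4)$ gates strong additivity fails for every $\mc L$ (cf.\ Theorem~\ref{thm:main}). To our knowledge, these are the first violations for a standard model with local interactions and independent single-qubit noise. From the Clifford case we deduce a negative answer to the question on Hamiltonian covariance (cf.\ Theorem~\ref{thm:ladder}).

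The source of the gain is known. Maximally entangled inputs have served as witnesses since~\cite{HW,Hastings}. The closest earlier result is that of Zhang and Fang~\cite[Proposition~3.1]{ZF}. They observed that such an input hides which of two uses suffered a rare fault, and this saves one bit. Their faults are independent random unitaries on the whole space, which allows a union bound over a net of inputs. A circuit of $NT$ gates has far too little randomness for such a net, whose size is doubly exponential in $N$. Our main task is to show that no input to a \emph{single} use can imitate the saving. We do so with a \emph{cube-root martingale inequality} (cf.\ Theorem~\ref{thm:mart}), which needs only second moments of the circuit.

\section{Entropic criteria for superadditivity}

We write $\log$ for $\log_2$, $\|\cdot\|$ for the operator or Euclidean norm, and $\psi$ for $\ket\psi\bra\psi$. We use the Fannes--Audenaert inequality~\cite{Audenaert} in the following form: states in dimension $d$ with $\|\rho-\sigma\|_1\le\varepsilon\le1/2$ satisfy
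\begin{equation}\label{eq:fannes}
 |S(\rho)-S(\sigma)|\le\varepsilon\log(ed/\varepsilon).
\end{equation}

For a channel $\A:\mathbb M_D\to\mathbb M_D$, let $\Sch(\A)$ be the entropy of its normalized Choi state. We call $\A$ \emph{$\delta$-flat} if
\[
 S(\A(I/D))\ge\log D-\delta
 \quad\text{and}\quad
 |S(\A(\psi))-\Sch(\A)|\le\delta\ \text{ for every pure }\psi .
\]
For such a channel, $\Cchi(\A)\le\log D-\Sch(\A)+\delta$. Given a second channel $\M$ on $\mathbb M_D$, define the \emph{saving} of a maximally entangled input $\Omega$ by
\begin{equation}\label{eq:saving}
 \Delta(\Omega)=\Sch(\A)+\Sch(\M)-S\big(\A\otimes\M(\Omega)\big).
\end{equation}
In a Stinespring dilation, the three terms are the entropies of the two environments and of their union. Thus $\Delta(\Omega)$ is the mutual information between the environments.

\begin{proposition}\label{prop:criteria}
Suppose $\A$ and $\M$ are $\delta$-flat.
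\begin{enumerate}
\item[(a)] If an orthonormal basis of maximally entangled vectors has average saving $\bar\Delta$, then $\Cchi(\A\otimes\M)\ge\Cchi(\A)+\Cchi(\M)+\bar\Delta-4\delta$.
\item[(b)] If $\Delta(\Omega)>4\delta$ for one $\Omega$, then $\Cchi(\A\otimes\M)>\Cchi(\A)+\Cchi(\M)$.
\end{enumerate}
\end{proposition}

Part (b) adapts the last step in the proof of~\cite[Proposition~3.1]{ZF}.

\begin{proof}
Put $Y=\A\otimes\M(\Omega)$. Flatness gives
\begin{equation}\label{eq:MI}
 S(\A(I/D))+S(\M(I/D))-S(Y)\ge\Cchi(\A)+\Cchi(\M)+\Delta(\Omega)-4\delta .
\end{equation}
The average of the left side over the basis is the Holevo quantity of the uniform ensemble on that basis. This proves (a).

For (b), let $\sigma_\A,\sigma_\M$ be the average outputs of optimal ensembles. If $\Cchi$ were additive for this pair, the product ensemble would be optimal. The relative entropy of any output with respect to an optimal average output is at most $\Cchi$~\cite{SWopt}, so we would have $D(Y\|\sigma_\A\otimes\sigma_\M)\le\Cchi(\A)+\Cchi(\M)$. But this relative entropy is at least the mutual information of $Y$, which is the left side of~\eqref{eq:MI}.
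\end{proof}

\section{A cube-root martingale inequality}

A matrix martingale with $k$ bounded increments typically has norm of order $\sqrt k$. For circuits, a bound of that order cannot exclude a one-use saving as large as the two-use saving. On product vectors one can do better.

\begin{theorem}[Cube-root martingale inequality]\label{thm:mart}
Let $F_1,\dots,F_k$ be random Hermitian operators on $\C^D\otimes\C^D$ with $\|F_t\|\le1$, adapted to a filtration with conditional expectations $\E_t$. Let $0\le\eta\le1$. Suppose that almost surely, for all $t$ and all unit vectors $x,y\in\C^D$,
\begin{equation}\label{eq:hyp}
 \E_{t-1}\big\|(\bra x\otimes I)F_t\ket{x\otimes y}\big\|^2\le\eta^2,
 \qquad
 \E_{t-1}\big\|(I\otimes\bra y)F_t\ket{x\otimes y}\big\|^2\le\eta^2 .
\end{equation}
Then for $z>0$, with probability at least $1-e^{-z}$,
\begin{equation}
 \sup_{\|x\|=\|y\|=1}\ \sum_{t=1}^k\bra{x\otimes y}F_t\ket{x\otimes y}\le k^{1/3}(1+4\ln D)+2k\eta+z .
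\end{equation}
\end{theorem}

The proof combines Tropp's trace supermartingale~\cite{TroppF} with symmetric extensions~\cite{DPS} and the variance calculation for $U$-statistics~\cite{Hoeffding}. A similar trade between dimension and variance underlies the Kikuchi method for random tensors~\cite{Kikuchi}.

\begin{proof}
Let $m=\lceil k^{1/3}\rceil$. On $(\C^D)^{\otimes m}\otimes(\C^D)^{\otimes m}$ define
\[
 \widehat F_t=\frac1{m^2}\sum_{i,j=1}^m(F_t)_{ij},\qquad A_t=\E_{t-1}\big[\widehat F_t+\widehat F_t^2\big],
\]
where $(F_t)_{ij}$ acts on the $i$th factor of the first group and the $j$th factor of the second. Since $\|\widehat F_t\|\le1$,
\[
 \ln\E_{t-1}e^{\widehat F_t}\le\E_{t-1}e^{\widehat F_t}-I\le A_t .
\]
By Lieb's theorem~\cite{Lieb}, $X\mapsto\Tr\exp(H+\ln X)$ is concave for Hermitian $H$. Jensen's inequality therefore shows that $\Tr\exp\sum_{s\le t}(\widehat F_s-A_s)$ is a supermartingale. It starts at $D^{2m}$. By Markov's inequality, with probability at least $1-e^{-z}$,
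\begin{equation}\label{eq:operator}
 \sum_t\widehat F_t\le\sum_tA_t+(2m\ln D+z)I .
\end{equation}

We evaluate this one operator inequality on every vector $\Psi=x^{\otimes m}\otimes y^{\otimes m}$. Drop the index $t$. We have $\bra\Psi\widehat F\ket\Psi=\bra{x\otimes y}F\ket{x\otimes y}$, whose conditional mean is at most $\eta$ by~\eqref{eq:hyp}. Next,
\[
 \bra\Psi\widehat F^2\ket\Psi=m^{-4}\sum_{i,j,i',j'}\langle F_{ij}\Psi,F_{i'j'}\Psi\rangle .
\]
The terms with $(i,j)=(i',j')$ contribute at most $m^{-2}$. Suppose $i\ne i'$, and let $p_i$ project the $i$th factor of the first group onto $x$. Then $p_i$ fixes $F_{i'j'}\Psi$, the projection $p_{i'}$ fixes $F_{ij}\Psi$, and the two commute. Hence
\[
 |\langle F_{ij}\Psi,F_{i'j'}\Psi\rangle|=|\langle p_iF_{ij}\Psi,p_{i'}F_{i'j'}\Psi\rangle|
 \le\big\|(\bra x\otimes I)F\ket{x\otimes y}\big\|^2 .
\]
The case $j\ne j'$ is symmetric. It follows that $\bra\Psi A_t\ket\Psi\le\eta+\eta^2+m^{-2}$. Substitute this in~\eqref{eq:operator} and use $k^{1/3}\le m\le2k^{1/3}$.
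\end{proof}

\section{Flatness of noisy circuits}

From now on $\A$ is the channel~\eqref{eq:A}, $D=2^N$, and $N$ is sufficiently large. Let $\tau=\Tr/D$ and $\ket\Phi=D^{-1/2}\sum_j\ket{jj}$. A bar denotes complex conjugation.

\begin{theorem}\label{thm:flat}
There is a constant $c$, depending only on $\mc L$, with the following property for each of the three gate groups. Suppose an integer $n\ge1$ satisfies
\begin{equation}\label{eq:n}
 N^{cn}\le T\le2^{N/(cn)},\qquad \varepsilon:=T^{-1/13}+(c\mu/n)^{n/2}\le\tfrac12 .
\end{equation}
Then $\A$ is $4N\varepsilon$-flat with probability at least $1-2^{-N}$.
\end{theorem}

Apart from the independence of the layers, the proof uses only the following design property. Much sharper results of this kind are known~\cite{BHH}. We include a short argument that covers all three groups.

\begin{lemma}\label{lem:mix}
There is an integer $\ell$ with $N\le\ell=O(N^7)$ such that the product $V$ of any $\ell$ consecutive layers satisfies
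\begin{equation}\label{eq:mix}
 \Big\|\E\big[V^\dagger OV\otimes\overline{V^\dagger OV}\big]-\tau(O^\dagger O)\Phi\Big\|\le\frac3D
\end{equation}
for every traceless $O$ with $\|O\|\le1$. In particular, $\E|\bra xV^\dagger OV\ket y|^2\le4/D$ for all unit vectors $x,y$.
\end{lemma}

\begin{proof}
Let $\mathsf K$ be the $N$-qubit Clifford group, or the real Clifford group if $\mathsf G=O(4)$. Up to a phase, each element of $\mathsf K$ is a product of $O(N^2)$ two-qubit Clifford gates, real in the real case~\cite{AG,MRS}. Inserting swaps gives $O(N^3)$ nearest-neighbour gates from $\mathsf G$.

Let a unitary $g$ act on $\mathbb M_{D^2}$ by conjugation with $g\otimes\bar g$. For Hermitian Pauli strings $P\ne R$, averaging over the Pauli group annihilates $P\otimes\bar R$. The group $\mathsf K$ permutes the operators $P\otimes\bar P$. The strings $P\ne I$ form one orbit in the complex case. In the real case they form two, the symmetric and the antisymmetric strings~\cite{RealRB}. With $\mathbb F$ the swap, we have $\sum_PP\otimes\bar P=D^2\Phi$ and $\sum_PP\otimes P=D\mathbb F$, so the three orbit averages are
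\[
 \frac{D^2\Phi-I}{D^2-1},\qquad\frac{D^2\Phi+D\mathbb F-2I}{D^2+D-2},\qquad\frac{D^2\Phi-D\mathbb F}{D^2-D}.
\]
Each is within $2/D$ of $\Phi$. Thus the $\mathsf K$-average of $O\otimes\bar O$ is within $2/D$ of $\tau(O^\dagger O)\Phi$. These formulas also show that every $\mathsf K$-invariant operator is fixed by all gates from $\mathsf G$.

The averages over an even and an odd layer are orthogonal projections $\Pi_0,\Pi_1$ for the Hilbert--Schmidt inner product. Let $X=\Pi_0X$ have $\|X\|_2=1$ and be orthogonal to the $\mathsf K$-invariant operators. Put $\theta=\|X-\Pi_1X\|_2$. Every gate moves $X$ by at most $2\theta$, so every element of $\mathsf K$ moves it by $O(N^3\theta)$. The $\mathsf K$-average of $X$ is zero, so $\theta=\Omega(N^{-3})$ and $\|\Pi_1X\|_2^2\le1-\Omega(N^{-6})$. The same holds with the two projections exchanged. As $\|O\otimes\bar O\|_2\le D$, after $O(N^7)$ layers we are within $1/D$ of the $\mathsf K$-average. This proves~\eqref{eq:mix}.

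For the last claim, take the matrix element of~\eqref{eq:mix} between $x\otimes\bar x$ and $y\otimes\bar y$.
\end{proof}

It is convenient to prepend $\ell$ independent noiseless layers at the times $1-\ell,\dots,0$. This composes $\A$ with a unitary at the input, which affects neither flatness nor any capacity. Put $U_t=V_t\cdots V_{1-\ell}$ and $O(t)=U_t^\dagger OU_t$.

A \emph{word} $w$ assigns a symbol from $\{0,1,2,3\}$ to each location $(q,t)$ with $1\le q\le N$ and $1\le t\le T$. Its nonzero symbols are its \emph{faults}, and their number is its weight $|w|$. Let $P_{w,t}$ be the Pauli string of $w$ at time $t$, and set
\[
 E_w=P_{w,T}(T)\cdots P_{w,1}(1).
\]
There are at most $(3NT)^k/k!$ words of weight $k$. We compare the two Gram matrices
\[
 G^\psi_{ww'}=\bra\psi E_w^\dagger E_{w'}\ket\psi,\qquad G^0_{ww'}=\tau(E_w^\dagger E_{w'}).
\]

\begin{proposition}\label{prop:gram}
Let $Q=6Nn\ell$, and suppose $N^{c_0n}\le T\le2^{N/(c_0n)}$ for a sufficiently large absolute constant $c_0$. With probability at least $1-2^{-N-1}$, for all $1\le r\le n$,
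\begin{equation}\label{eq:gram}
 \Sigma_r:=\sup_\psi\sum_{|w|+|w'|=r}\big|G^\psi_{ww'}-G^0_{ww'}\big|^2\le Q^{8r}\,T^{r/2-1/6}.
\end{equation}
\end{proposition}

\begin{proof}
The assumptions give $n\le N$, $Q\le N^{10}$, $Q^n\le T\le D$, and
\begin{equation}\label{eq:eta}
 \eta:=16(3NT)^nD^{-1/2}\le1/T .
\end{equation}

Call a time \emph{occupied} by a pair of words if either word has a fault at that time. A \emph{shape} is a pair of words, translated so that its first occupied time is $0$, whose consecutive occupied times differ by less than $\ell$. A shape of total weight $s\le n$ occupies only times below $n\ell$, so there are at most $Q^s$ such shapes.

Cut a nonempty pair $(w,w')$ at its last gap of length at least $\ell$, or before its first fault if there is no such gap. This writes it uniquely as a shape $(v,v')$ placed at a starting time $t$, preceded by an arbitrary pair $(u,u')$ supported at times $\le t-\ell$. Then
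\begin{equation}\label{eq:cluster}
 E_w^\dagger E_{w'}=E_u^\dagger\,O_t\,E_{u'},\qquad O_t=U_{t-\ell}^\dagger V^\dagger O'VU_{t-\ell}.
\end{equation}
Here $V=V_t\cdots V_{t-\ell+1}$, and the unitary $O'$ depends only on the shape and on the layers at times in $(t,t+n\ell)$. The operators $E_u,E_{u'},U_{t-\ell}$ depend only on layers at times $\le t-\ell$. These three groups of layers are independent. If the shape has weight one, then $\tau(O_t)=0$. A single word is decomposed in the same way, by taking its partner to be empty.

\emph{Step 1: a square-root bound.} Let $B_k(t)=\sum_uE_u\otimes\bar E_u$, summed over the words of weight $k$ supported at times $\le t$. It commutes with $\Phi$. Put $B_k^\perp(t)=B_k(t)(I-\Phi)$. We claim that, with probability $1-e^{-\Omega(N^2)}$,
\begin{equation}\label{eq:B}
 \|B_k^\perp(t)\|\le\beta_k:=Q^{2k}T^{k/2}\qquad\text{for all }k\le n,\ t\le T.
\end{equation}
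For a single-qubit Pauli operator $P\ne I$ and $k\ge1$, let
\[
 X_t=\big(P(t)\otimes\overline{P(t)}\big)B_{k-1}^\perp(t-\ell)
\]
if $\|B^\perp_{k-1}(t-\ell)\|\le\beta_{k-1}$, and $X_t=0$ otherwise. By~\eqref{eq:mix} and $\Phi B_{k-1}^\perp=0$, the mean of $X_t$ given the layers up to time $t-\ell$ has norm at most $3\beta_{k-1}/D$.

The matrix Azuma inequality~\cite[Theorem~7.1]{TroppU} bounds by $2d\,e^{-x^2/(8JR^2)}$ the probability that a sum of $J$ martingale differences in $\mathbb M_d$, each of norm at most $R$, has norm above $x$. Apply it along a residue class of $t$ modulo $\ell$. Each partial sum of the $X_t$ in that class has norm at most $2N\sqrt T\beta_{k-1}$, except with probability $2D^2e^{-N^2/32}$. Take a union bound over $P$, $k$, the class and the endpoint.

On the resulting event, \eqref{eq:B} follows by induction on $k$. The case $k=0$ is trivial. For $k\ge1$, sort the words in $B_k^\perp$ by their last shape. The shapes of weight one give the sums just bounded, and for the others we use the triangle inequality. The total is at most
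\[
 Q\ell\cdot2N\sqrt T\,\beta_{k-1}+\sum_{s=2}^kQ^sT\beta_{k-s}\le\Big(\frac13+\sum_{s\ge2}Q^{-s}\Big)\beta_k\le\beta_k .
\]

\emph{Step 2: the cube-root gain.} Put $Z_t=O_t-\tau(O_t)I$, so that $\|Z_t\|\le2$. With $u,u',t$ as in~\eqref{eq:cluster}, define
\[
 \Xi_r=\sup_\psi\sum_{|w|+|w'|=r}\big|\bra\psi E_u^\dagger Z_tE_{u'}\ket\psi\big|^2 .
\]
Fix a shape of weight $s\ge1$, weights $|u|=k$ and $|u'|=l$ with $k+l=r-s$, and a residue class of $t$ modulo $(n+1)\ell$. The corresponding part of the sum equals
\begin{equation}\label{eq:part}
 \sum_t\bra{\psi\otimes\bar\psi}W_t\ket{\psi\otimes\bar\psi},\qquad
 W_t=B_k(t-\ell)^\dagger\,(Z_t\otimes\bar Z_t)\,B_l(t-\ell).
\end{equation}
Let $W_t^\perp=(I-\Phi)W_t(I-\Phi)$. Let $F_t$ be the Hermitian part of $W_t^\perp/(4\beta_k\beta_l)$ if $B_k^\perp(t-\ell)$ and $B_l^\perp(t-\ell)$ satisfy~\eqref{eq:B}, and let $F_t=0$ otherwise. Then $\|F_t\|\le1$. Along the residue class, $F_t$ is adapted to the layers up to time $t+n\ell$, and the preceding $\sigma$-algebra is generated by the layers up to time $t-\ell$.

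We check~\eqref{eq:hyp}. For unit vectors $x,y$,
\[
 \big\|(\bra x\otimes I)W_t\ket{x\otimes y}\big\|\le2\sum_{u,u'}\big|\bra xE_u^\dagger Z_tE_{u'}\ket x\big| .
\]
There are at most $(3NT)^n$ terms. By~\eqref{eq:cluster} and Lemma~\ref{lem:mix}, each has conditional $L^2$ norm at most $4D^{-1/2}$. So the left side has conditional $L^2$ norm at most $\eta/2$. Moreover,
\[
 \|W_t\|\le4(3NT)^n,\qquad\|\Phi\ket{x\otimes y}\|\le D^{-1/2},\qquad\|(\bra x\otimes I)\Phi\|=D^{-1/2}.
\]
Replacing $W_t$ by $W_t^\perp$ therefore changes the vector $(\bra x\otimes I)W_t\ket{x\otimes y}$ by at most $\eta/2$. The same estimates hold for $W_t^\dagger$ and for the second tensor factor. This proves~\eqref{eq:hyp}.

Apply Theorem~\ref{thm:mart} with $z=N^2$, and take a union bound over shapes, weights and classes. On the event~\eqref{eq:B} no $F_t$ is truncated. Using~\eqref{eq:eta}, each sum~\eqref{eq:part} is $O(\beta_k\beta_lN^2T^{1/3})$, uniformly in $\psi$. Adding the parts, with probability $1-e^{-\Omega(N^2)}$,
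\begin{equation}\label{eq:Xi}
 \Xi_r\le\sum_{s=1}^rQ^s\,r\,(n+1)\ell\cdot O\big(Q^{2(r-s)}T^{(r-s)/2}N^2T^{1/3}\big)\le Q^{2r+5}\,T^{r/2-1/6}.
\end{equation}

\emph{Step 3: recursion.} By~\eqref{eq:cluster},
\[
 G^\psi_{ww'}-G^0_{ww'}=\tau(O_t)\big(G^\psi_{uu'}-G^0_{uu'}\big)+\bra\psi E_u^\dagger Z_tE_{u'}\ket\psi-\tau(E_u^\dagger Z_tE_{u'}).
\]
The trace $\tau$ is an average of vector states. By convexity, the squared moduli of the last terms thus also sum to at most $\Xi_r$. Since $|\tau(O_t)|\le1$, with $\tau(O_t)=0$ for shapes of weight one,
\[
 \Sigma_r\le3\sum_{s=2}^rQ^sT\,\Sigma_{r-s}+6\,\Xi_r,\qquad\Sigma_0=0 .
\]
Now~\eqref{eq:gram} follows from~\eqref{eq:Xi} by induction on $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Write $\mc N(\rho)=\sum_{\alpha,\beta=0}^3\theta_{\alpha\beta}\sigma_\alpha\rho\sigma_\beta$ with $\theta\ge0$. Since $\theta=\ket0\bra0+O(\gamma)$, there is $c_1=c_1(\mc L)$ with $\theta\le\ket0\bra0+c_1\gamma I$. The matrix $\Theta=\theta^{\otimes NT}$ is indexed by words and satisfies
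\begin{equation}\label{eq:Theta}
 \A(\rho)=U_T\Big(\sum_{w,w'}\Theta_{ww'}E_w\rho E_{w'}^\dagger\Big)U_T^\dagger,
 \qquad
 \Theta\le e^{c_1\mu}\Lambda,\quad\Lambda:=\diag\big((c_1\gamma)^{|w|}\big).
\end{equation}
Hence $\A(\psi)$ has the same nonzero spectrum as $\Theta^{1/2}G^\psi\Theta^{1/2}$. Likewise, the Choi state has the same nonzero spectrum as $\Theta^{1/2}G^0\Theta^{1/2}$. We claim that on the event of Proposition~\ref{prop:gram}, for every $\psi$,
\begin{equation}\label{eq:trace}
 \big\|\Theta^{1/2}(G^\psi-G^0)\Theta^{1/2}\big\|_1\le e^{c_1\mu}\big\|\Lambda^{1/2}(G^\psi-G^0)\Lambda^{1/2}\big\|_1\le\varepsilon .
\end{equation}

The first inequality holds because $\|\Theta^{1/2}\Lambda^{-1/2}\|^2\le e^{c_1\mu}$. For the second, split the matrix into blocks with $|w|=k$ and $|w'|=l$, and put $r=k+l$. Note that~\eqref{eq:n} forces $c\mu\le n\le N$. For $c\ge c_1$ we thus have $e^{c_1\mu}\le e^n$ and $c_1\gamma T\le1$.

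The block with $r=0$ vanishes. A block with $1\le r\le n$ has rank at most $(3NT)^{r/2}$. By~\eqref{eq:gram}, its trace norm is at most
\[
 (c_1\gamma)^{r/2}(3NT)^{r/4}\,Q^{4r}T^{r/4-1/12}\le Q^{5r}T^{-1/12}.
\]
Including the factor $e^{c_1\mu}$, these blocks contribute at most $Q^{6n}T^{-1/12}$. This is at most $T^{-1/13}$ when $c$ is large.

For $r>n$, let $\lambda_k\le(3c_1\mu)^k/k!$ be the trace of $\Lambda$ on the words of weight $k$. Both $G^\psi$ and $G^0$ are Gram matrices of unit vectors, so the block $(k,l)$ has trace norm at most $2\sqrt{\lambda_k\lambda_l}$. By Cauchy--Schwarz,
\[
 \sum_{k+l=r}\sqrt{\lambda_k\lambda_l}\le\Big(\frac{(r+1)(6c_1\mu)^r}{r!}\Big)^{1/2}\le\Big(\frac{12ec_1\mu}{n}\Big)^{r/2}.
\]
Summing over $r>n$ and multiplying by $2e^n$ gives at most $(c\mu/n)^{n/2}$ when $c$ is large. This proves~\eqref{eq:trace}.

The two states compared in~\eqref{eq:trace} are supported in a common space of dimension at most $2D^2$. Since $\varepsilon\ge2^{-N}$, inequality~\eqref{eq:fannes} gives $|S(\A(\psi))-\Sch(\A)|\le4N\varepsilon$.

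It remains to treat the maximally mixed input. Up to conjugation by one common unitary, the operators $E'_w=U_TE_w^\dagger U_T^\dagger$ are the word operators of the reversed circuit, with the gates inverted. This is again a random brickwork circuit, and the parity of its first layer played no role above. So Proposition~\ref{prop:gram} applies to its Gram matrices $G'^\psi$ and $G'^0$. By~\eqref{eq:Theta} and $\tau(\A(I))=1$,
\[
 \bra\psi\A(I)\ket\psi-1=\Tr\big[\Theta^{\mathsf T}(G'^\psi-G'^0)\big].
\]
As $\Theta^{\mathsf T}\le e^{c_1\mu}\Lambda$, the estimate~\eqref{eq:trace} gives $\|\A(I)-I\|\le\varepsilon$. Therefore $S(\A(I/D))\ge N-\log(1+\varepsilon)$. Both applications of the proposition succeed with probability at least $1-2^{-N}$.
\end{proof}

\section{Superadditivity for noisy circuits}

Let $\widetilde\A$ be the \emph{spin-flipped circuit}. It has the same noise as $\A$, and each gate $g$ is replaced by $\sigma_2^{\otimes2}\bar g\,\sigma_2^{\otimes2}$.

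\begin{theorem}\label{thm:main}
Fix a generator~\eqref{eq:L}, and in regime (I) fix $a>0$. There is a constant $b$ such that, as $N\to\infty$ in either regime of~\eqref{eq:regimes}, the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] For Clifford gates, $\mc C(\A)-\Cchi(\A)\ge\frac15\min\{\mu,N^{-2}\}$.
\item[(ii)] For Clifford gates and Pauli noise, $\mc C(\A)-\Cchi(\A)\ge(1-o(1))\mu$.
\item[(iii)] For $O(4)$ gates, $\mc C(\A)>\Cchi(\A)$, provided $\Tr(\Gamma R\Gamma R)>0$ for $R=\diag(1,-1,1)$.
\item[(iv)] For $U(4)$ gates, $\Cchi(\A\otimes\widetilde\A)>\Cchi(\A)+\Cchi(\widetilde\A)$.
\end{enumerate}
In (i)--(iii), entanglement across two uses achieves the gain.
\end{theorem}

The condition in (iii) holds whenever $\Gamma$ has rank at least two, because two planes in $\C^3$ cannot be orthogonal. It fails exactly when there is a single traceless jump operator and it is orthogonal to its transpose. Thus (iii) covers all Pauli noise and amplitude damping at positive temperature, but not amplitude damping at zero temperature in the computational basis. Parts (i) and (iv) have no exceptions.

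We first estimate the saving. Let $\M$ be a second circuit with the same noise and depth. Write $\sigma^q_\alpha(t)$ and $\tilde\sigma^q_\alpha(t)$ for the evolved Pauli operators of qubit $q$ in $\A$ and $\M$. Call a maximally entangled $\Omega$ \emph{matched} if at each location there is a diagonal matrix of signs $R^{q,t}$ with
\[
 \big(I\otimes\tilde\sigma^q_\alpha(t)\big)\ket\Omega=R^{q,t}_{\alpha\alpha}\big(\sigma^q_\alpha(t)\otimes I\big)\ket\Omega,\qquad\alpha=1,2,3 .
\]
Put $f(R)=2S(\Gamma)-S(\Gamma+R\Gamma R)$. This is twice the entropy of a uniform bit conditioned on a system in the state $\Gamma$ or $R\Gamma R$. Hence $f(R)\ge0$, with equality only if the two states are orthogonal. Also $f(-I)=2$.

\begin{lemma}\label{lem:saving}
Let $\Omega$ be matched, let $1\le T'\le T$, and suppose $\mu'=\gamma NT'\le1/2$. Then
\[
 \Delta(\Omega)\ge\gamma\sum_{q=1}^N\sum_{t=1}^{T'}f(R^{q,t})-O\big(\mu'^2(N+\log(1/\mu'))\big),
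\]
where the implied constant depends only on $\mc L$.
\end{lemma}

\begin{proof}
The saving is the mutual information of the two environments. Discarding the environments of the layers after $T'$ cannot increase it, so we may assume $T=T'$.

Up to a final unitary, $\A$ is a product of $NT'$ channels $e^{\gamma\mc L_{q,t}}$, where $\mc L_{q,t}$ is~\eqref{eq:L} written with the operators $\sigma^q_\alpha(t)$. In trace norm, and up to that unitary,
\[
 \A\otimes\id(\Omega)=\Omega+\gamma\sum_{q,t}\mc L_{q,t}\otimes\id(\Omega)+O(\mu'^2).
\]
At each location, the three vectors $\ket{\alpha;q,t}=(\sigma^q_\alpha(t)\otimes I)\ket\Omega$ are orthonormal and orthogonal to $\Omega$. The first-order term is traceless, and its compression to $\Omega^\perp$ is
\[
 K=\gamma\sum_{q,t}\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\ket{\alpha;q,t}\bra{\beta;q,t},\qquad\Tr K=\mu' .
\]
Its off-diagonal part is $\ket\xi\bra\Omega+\ket\Omega\bra\xi$, with $\xi\perp\Omega$ and $\|\xi\|=O(\mu')$. Conjugation by $\exp(\ket\Omega\bra\xi-\ket\xi\bra\Omega)$ removes this part at a cost $O(\mu'^2)$. So, up to a unitary, $\A\otimes\id(\Omega)$ is within $O(\mu'^2)$ of $(1-\mu')\Omega+K$.

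Define $K'$ like $K$, with $R^{q,t}\Gamma R^{q,t}$ in place of $\Gamma$. Since $\Omega$ is matched, the same argument compares $\id\otimes\M(\Omega)$ with $(1-\mu')\Omega+K'$, and $\A\otimes\M(\Omega)$ with $(1-2\mu')\Omega+K+K'$. In~\eqref{eq:saving}, the contributions of the three eigenvalues on $\Omega$ cancel up to $O(\mu'^2)$. By~\eqref{eq:fannes},
\[
 \Delta(\Omega)=S(K)+S(K')-S(K+K')+O\big(\mu'^2(N+\log(1/\mu'))\big).
\]
The function $(K,K')\mapsto S(K)+S(K')-S(K+K')$ is a conditional entropy. It is concave and homogeneous of degree one, and therefore superadditive. Splitting $K$ and $K'$ by locations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:flat} with $n=\lceil2+10/a\rceil$ in regime (I), and with $n=\lceil4c\mu+6\log N\rceil$ in regime (II). For large $b$, condition~\eqref{eq:n} holds with $\varepsilon\le N^{-4}\min\{\mu,1\}$. Put $\nu=\min\{\mu,N^{-2}\}$. With probability tending to one, $\A$ is $\delta$-flat with $\delta=O(\nu/N)$. So is $\widetilde\A$, which has the same distribution.

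Take $T'=\lfloor\nu/(\gamma N)\rfloor$ in Lemma~\ref{lem:saving}. Then $\mu'=(1-o(1))\nu$, and the error term in the lemma is $O(\nu/N)$. We will use the identity $(I\otimes X)\ket\Phi=(X^{\mathsf T}\otimes I)\ket\Phi$.

(i) Take $\M=\A$ and the Bell basis $\ket{\Omega_P}=(P\otimes I)\ket\Phi$, where $P$ runs over the Pauli strings. Each $\sigma^q_\alpha(t)$ is a Pauli string up to sign, so every $\Omega_P$ is matched. The three signs at a location have product $-1$, because transposition reverses products. For uniform $P$, the first two signs are independent and uniform. Thus $R^{q,t}=-I$ with probability $1/4$, and $\bar\Delta\ge(\frac12-o(1))\nu$. Proposition~\ref{prop:criteria}(a) gives a gain of at least $(\frac14-o(1))\nu$ per use.

(ii) Now $\mc N$ applies a nonidentity Pauli operator with probability $p=\gamma+O(\gamma^2)$. Up to the final unitary, $\A$ is a Pauli channel. Its error $e\in\mathbb F_2^{2N}$ is the label of $E_w$ for a random word $w$. Let $e',w'$ be independent copies. Then $\Sch(\A)=H(e)$, and every Bell input to $\A\otimes\A$ has output entropy $H(e+e')$. Hence
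\begin{equation}\label{eq:pauli}
 \bar\Delta=2H(e)-H(e+e')=H(e\mid e+e').
\end{equation}
Call a location \emph{single} if exactly one of $w,w'$ has a fault there. Reveal everything about $(w,w')$ except which word owns each single fault. This determines $e+e'$. The owners are independent fair coins, so $e$ is conditionally uniform on a coset of the span of the evolved single faults. Therefore $\bar\Delta$ is at least the expected dimension of this span.

We compare that dimension with the number of single faults, whose mean is $2p(1-p)NT=(2-o(1))\mu$. Call a single fault at time $t$ \emph{bad} if another fault occurs at a time in $(t-\ell,t]$, or if its evolved label lies in the span of the faults at times $\le t-\ell$. The single faults that are not bad are linearly independent.

Condition on a given location being single, and average over the gates as well. The first event has probability at most $2pN\ell$. For the second, take the coefficient of $P\otimes\bar P$ in~\eqref{eq:mix}. It shows that, given the layers up to time $t-\ell$, the evolved fault has any prescribed label with probability at most $4/D$. If there are $j$ earlier faults, their span has at most $2^j$ elements, and $\E2^j\le(1+p)^{2NT}\le e^{3\mu}$. So the fault is bad with probability at most
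\[
 2pN\ell+4e^{3\mu}/D=o(1).
\]
By Markov's inequality, for all but a vanishing fraction of circuits the expected number of bad faults is $o(\mu)$. For these circuits $\bar\Delta\ge(2-o(1))\mu$, and Proposition~\ref{prop:criteria}(a) applies.

(iii) Take $\M=\A$ and $\Omega=\Phi$. The gates are real, so $\Phi$ is matched with $R^{q,t}=\diag(1,-1,1)=R$. By assumption $f(R)$ is a positive constant. Hence $\Delta(\Phi)\ge(f(R)-o(1))\nu>4\delta$, and Proposition~\ref{prop:criteria}(b) applies.

(iv) Put $Y=\sigma_2^{\otimes N}$, and take $\M=\widetilde\A$ and $\ket\Omega=(I\otimes Y)\ket\Phi$. The evolution in $\widetilde\A$ is $Y\bar U_tY$, and $\sigma_2\sigma_\alpha\sigma_2=-\sigma_\alpha^{\mathsf T}$. So $Y\tilde\sigma^q_\alpha(t)Y=-\sigma^q_\alpha(t)^{\mathsf T}$, which means that $\Omega$ is matched with $R^{q,t}=-I$. Thus $\Delta(\Omega)\ge(2-o(1))\nu>4\delta$, and Proposition~\ref{prop:criteria}(b) applies.
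\end{proof}

\section{Superadditivity for Hamiltonian-covariant channels}

A channel $\mc B$ is covariant under a Hamiltonian $H$ if it commutes with $\Ad_{e^{isH}}$ for all real $s$. Every channel is covariant under $H=0$, so the question in~\cite{Wu} is of interest for nondegenerate $H$. If the nonzero energy differences are also distinct, then $\mc B$ is phase-covariant, and it is strongly additive by~\cite[Theorem~4.2]{Wu}. For equally spaced levels the conclusion fails.

\begin{theorem}\label{thm:ladder}
For every $g>0$ there are a dimension $d$ and a unital channel $\mc B:\mathbb M_d\to\mathbb M_d$, covariant under $H=\sum_{j=0}^{d-1}j\ket j\bra j$, such that $\mc C(\mc B)-\Cchi(\mc B)\ge g$.
\end{theorem}

\begin{proof}
Write $S_{\min}$ for the minimum output entropy. Take $\mu=N^{1/3}$ and $N$ large in the proof of Theorem~\ref{thm:main}(ii). Flatness and~\eqref{eq:pauli} give a Pauli channel
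\[
 \mc P=\sum_{u,v\in\{0,1\}^N}p_{uv}\Ad_{X^uZ^v},\qquad S_{\min}(\mc P)-\tfrac12H(e+e')\ge g+1,
\]
where $e,e'$ are independent with law $p$. We fix $\mc P$ and replace each qubit by a long ladder.

On $\C^{2L}$, let $\widehat X\ket x=\ket{x+1\bmod2L}$ and $\widehat Z\ket x=(-1)^x\ket x$. For $0\le k<L$, the Fourier modes $k$ and $k+L$ span an invariant plane. In a suitable basis of that plane, $\widehat X=e^{i\pi k/L}X$ and $\widehat Z=Z$. Thus $(\C^{2L})^{\otimes N}$, of dimension $d=(2L)^N$, is a direct sum of copies of $\C^D$, which we call sectors. On each sector, $\widehat X^u\widehat Z^v$ equals $X^uZ^v$ up to a phase. Set
\[
 \widehat{\mc P}=\sum_{u,v}p_{uv}\Ad_{\widehat X^u\widehat Z^v}.
\]
For a pure input, the environment state of $\widehat{\mc P}$ is a mixture, over the sectors, of environment states of $\mc P$ conjugated by diagonal unitaries. By concavity, $S_{\min}(\widehat{\mc P})\ge S_{\min}(\mc P)$.

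Give $\ket{x_1,\dots,x_N}$ the energy $\sum_q(2L)^{q-1}x_q$. The resulting Hamiltonian $H$ has the simple spectrum $0,\dots,d-1$. The time average
\[
 \mc B=\frac1{2\pi}\int_0^{2\pi}\Ad_{e^{-isH}}\circ\,\widehat{\mc P}\circ\Ad_{e^{isH}}\,ds
\]
is unital and covariant. Using concavity again,
\begin{equation}\label{eq:ladder1}
 \Cchi(\mc B)\le\log d-S_{\min}(\mc B)\le\log d-S_{\min}(\mc P).
\end{equation}

Let $\Pi$ project onto the levels with $x_q\ne2L-1$ for all $q$. On its range, each $\widehat X^u\widehat Z^v$ raises the energy by a fixed amount. So $\mc B$ and $\widehat{\mc P}$ agree on operators supported there. A state in a single sector has weight at most $N/L$ outside $\Pi$.

For two uses, take the Bell basis in each pair of sectors. Together these vectors form an orthonormal basis of $\C^d\otimes\C^d$. Each has output entropy $H(e+e')$ under $\widehat{\mc P}^{\otimes2}$, and its output under $\mc B^{\otimes2}$ differs by $O(\sqrt{N/L})$ in trace norm. Since $N$ is fixed and $\log d=N\log(2L)$, inequality~\eqref{eq:fannes} gives, as $L\to\infty$,
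\[
 \Cchi(\mc B^{\otimes2})\ge2\log d-H(e+e')-o(1).
\]
Comparing with~\eqref{eq:ladder1} for large $L$ proves the theorem.
\end{proof}

\section{Discussions}

Theorem~\ref{thm:main} is a weak-noise result, and we have not optimized its very large exponents. Our proof reaches a constant number of faults only at quasi-polynomial depth, because~\eqref{eq:B} loses a power of $N$ for each fault. Does the gain of one bit per fault persist at polynomial depth, or for shallow circuits with a constant noise rate? Some lower bound on the noise is necessary, since channels within $2^{-O(D)}$ of a unitary channel are strongly additive~\cite{ZF}.

For Haar-random gates we obtain a strict inequality but no useful bound on the gain, as the argument supplies only one matched input. Clifford gates supply a whole basis of matched inputs, and this is what turns the saving into a rate. Even for Clifford gates we have not determined the capacity. Can more than two uses save more than one bit per fault?

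The geometry of the line entered only through Lemma~\ref{lem:mix}, but the independence of successive layers was essential. A natural next problem is to prove an entanglement advantage for a fixed local Hamiltonian with weak single-site noise.

\section*{AI usage}
This manuscript was written by Claude, an AI system. Its proofs have not been formally verified.

\begin{thebibliography}{99}\small
\bibitem{Holevo} A.~S.~Holevo. The capacity of the quantum channel with general signal states. \emph{IEEE Trans. Inf. Theory} 44, 269 (1998).
\bibitem{SW} B.~Schumacher and M.~D.~Westmoreland. Sending classical information via noisy quantum channels. \emph{Phys. Rev. A} 56, 131 (1997).
\bibitem{Hastings} M.~B.~Hastings. Superadditivity of communication capacity using entangled inputs. \emph{Nature Phys.} 5, 255 (2009).
\bibitem{LW} B.~Lovitz and P.~Wu. Superadditivity of classical communication over quantum channels via random and deterministic permutations. arXiv:2608.25961.
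\bibitem{SG} L.~Shou and A.~V.~Gorshkov. A constructive violation of additivity of minimum output von Neumann entropy. ar\-Xiv:2609.23946.
\bibitem{Wang} J.~Wang. Unbounded Holevo additivity gaps in finite dimensions. arXiv:2609.18222.
\bibitem{CLW1} H.-C.~Cheng, B.~Lovitz and P.~Wu. Explicit channels with unbounded gains in classical communication using entangled inputs. arXiv:2609.26743.
\bibitem{Wu50} P.~Wu. Constructive examples of superadditivity of classical communication via quantum error correcting codes. arXiv:2612.06131.
\bibitem{Fang5} K.~Fang. Holevo nonadditivity: a five-qubit needle in a haystack. arXiv:2612.21033.
\bibitem{CLW2} H.-C.~Cheng, B.~Lovitz and P.~Wu. Low dimensional constructions to superadditivity of classical communication over quantum channels. arXiv:2612.22733.
\bibitem{King} C.~King. The capacity of the quantum depolarizing channel. \emph{IEEE Trans. Inf. Theory} 49, 221 (2003).
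\bibitem{Tang} Z.~Tang, C.~Zhu, G.~Bai and X.~Wang. Classical capacity and entanglement cost of the amplitude damping channel. arXiv:2609.28592.
\bibitem{FangGAD} K.~Fang. The classical capacity of generalized amplitude-damping channels and its strong-converse exponent. arXiv:2609.14621.
\bibitem{OpenAI} OpenAI. Classical capacity and entropy inequalities for generalized amplitude damping. Preprint (2026).
\bibitem{Kitamura} K.~Kitamura. Strong Holevo additivity for qubit channels. Public draft and Lean formalization (2026).
\bibitem{Wu} P.~Wu. Classical communication over quantum channels: does entanglement help in nature? arXiv:2610.40585.
\bibitem{AF} G.~Adesso and K.~Fang. Entanglement cost of all qubit--qudit states. arXiv:2612.26557.
\bibitem{ZW} G.~Zhen and X.~Wang. Strong additivity of minimum output von Neumann entropy for all qubit-input channels. arXiv:2612.35180.
\bibitem{ALG} G.~Adesso, L.~Lami and V.~Giovannetti. Classical capacity of single-mode bosonic Gaussian channels. arXiv:2610.22308.
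\bibitem{Fisher} M.~P.~A.~Fisher, V.~Khemani, A.~Nahum and S.~Vijay. Random quantum circuits. \emph{Annu. Rev. Condens. Matter Phys.} 14, 335 (2023).
\bibitem{HW} P.~Hayden and A.~Winter. Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$. \emph{Commun. Math. Phys.} 284, 263 (2008).
\bibitem{ZF} M.~Zhang and K.~Fang. Classical capacity of low-noise quantum channels. arXiv:2612.28529.
\bibitem{Audenaert} K.~M.~R.~Audenaert. A sharp continuity estimate for the von Neumann entropy. \emph{J. Phys. A} 40, 8127 (2007).
\bibitem{SWopt} B.~Schumacher and M.~D.~Westmoreland. Optimal signal ensembles. \emph{Phys. Rev. A} 63, 022308 (2001).
\bibitem{TroppF} J.~A.~Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 262 (2011).
\bibitem{DPS} A.~C.~Doherty, P.~A.~Parrilo and F.~M.~Spedalieri. Complete family of separability criteria. \emph{Phys. Rev. A} 69, 022308 (2004).
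\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293 (1948).
\bibitem{Kikuchi} A.~S.~Wein, A.~El~Alaoui and C.~Moore. The Kikuchi hierarchy and tensor PCA. \emph{Proc. FOCS} (2019).
\bibitem{Lieb} E.~H.~Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.} 11, 267 (1973).
\bibitem{BHH} F.~G.~S.~L.~Brand\~ao, A.~W.~Harrow and M.~Horodecki. Local random quantum circuits are approximate polynomial-designs. \emph{Commun. Math. Phys.} 346, 397 (2016).
\bibitem{AG} S.~Aaronson and D.~Gottesman. Improved simulation of stabilizer circuits. \emph{Phys. Rev. A} 70, 052328 (2004).
\bibitem{MRS} J.~Makary, N.~J.~Ross and P.~Selinger. Generators and relations for real stabilizer operators. \emph{EPTCS} 343, 14 (2021).
\bibitem{RealRB} A.~K.~Hashagen, S.~T.~Flammia, D.~Gross and J.~J.~Wallman. Real randomized benchmarking. \emph{Quantum} 2, 85 (2018).
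\bibitem{TroppU} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389 (2012).
\end{thebibliography}

\end{document}
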